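\documentclass[11pt]{article}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\win}{win}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ties}{\textnormal{\textsc{Ties}}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

\title{Lower Bounds for Deterministic Distributed Connectivity\\ and MST in Large Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an $n$-vertex graph is spread evenly over $k$ machines, each holding some vertices together with their incident edges, connectivity and minimum spanning tree (MST) can be solved in $\tilde O(n/k^2)$ rounds by the Monte Carlo algorithms of Pandurangan, Robinson, and Scquizzato. These authors asked whether connectivity admits an equally fast deterministic algorithm.

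Our main result is that, in the worst case, it does not. For every constant $\gamma<1/10$, every sufficiently large $k\le n$, and every fixed balanced partition of the vertices, any connectivity algorithm that never errs needs $\tilde\Omega(n/k^{2-\gamma})$ expected rounds on some graph, which may depend on the partition. This covers deterministic and Las Vegas algorithms, with no restriction on interaction or local computation. The previous lower bound was $\tilde\Omega(n/k^2)$. The new bound also holds for MST, approximate min-cut, and several verification problems. For $k=n$, the proof shows that zero-error connectivity and MST need $\Omega(n^{\gamma})$ rounds in the node-capacitated clique, and $\Omega(n^{1+\gamma})$ messages in polynomially many rounds of the congested clique. In these two models, Monte Carlo algorithms use $\polylog n$ rounds and $\tilde O(n)$ messages, respectively.
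\end{abstract}

\section{Introduction}

Systems that process very large graphs usually divide the vertices among a cluster of machines and store each vertex with its adjacency list. The $k$-machine model of Klauck et al.~\cite{KNPR} abstracts such systems, and its central question is how the number of communication rounds decreases as the number $k$ of machines grows. Since the network has $\Theta(k^2)$ links, one may hope for a speedup that is quadratic in $k$.

Pandurangan, Robinson, and Scquizzato~\cite{PRS} obtained this speedup for connectivity, MST, and related problems. Their algorithms take $\tilde O(n/k^2)$ rounds, matching a lower bound of~\cite{KNPR}.\footnote{The notation $\tilde O$ hides a factor and an additive term polylogarithmic in $n$, and $\tilde\Omega$ hides such a factor. Logarithms are binary.} The algorithms rely on the linear sketches of Ahn, Guha, and McGregor~\cite{AGM}: both endpoints of an edge know the edge, so the edges inside a set of vertices cancel when the sketches of these vertices are added. This gives a very cheap test of whether any edge leaves the set, but the test fails with a small probability. The first open question in~\cite{PRS} is whether connectivity has a deterministic $\tilde O(n/k^2)$-round algorithm.

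In this paper we answer this question negatively, for worst-case running time. On every balanced partition, deterministic algorithms need $\tilde\Omega(n/k^{2-\gamma})$ rounds, for any constant $\gamma<1/10$ and large $k$. For example, with $k=\sqrt n$ machines the Monte Carlo algorithm takes $\polylog n$ rounds, while a deterministic one needs $n^{1/20-o(1)}$.

The result has two further consequences. First, it identifies the reason for the gap. Our bound allows unlimited shared randomness, so the quadratic speedup depends on the permission to \emph{err}. In the hard instances every machine even knows the side of each of its vertices in a candidate cut, and all that remains is to make sure that no edge crosses it. Second, the proof bounds the total communication of arbitrary point-to-point protocols. It therefore carries over to other models in which graph sketches are the main tool for saving communication.

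\subsection{The Model}\label{sec:model}

There are $k$ machines, every two of which are joined by a link. Computation proceeds in one or more synchronous rounds, and in each round a link carries at most $B$ bits in each direction. Bounds written with $\tilde O$ or $\tilde\Omega$ refer to the usual choice $B=\polylog n$. Local computation is free.

The input is an undirected graph on the vertex set $[n]$, where $n\ge k$. A \emph{partition} assigns every vertex to a machine, and that machine knows the edges incident to the vertex. The partition is known to all machines. We call it \emph{balanced} if no machine hosts more than $2n/k$ vertices. For a decision problem, each machine outputs one bit, and the answer is a fixed function of these bits. This includes the case in which one machine, or every machine, has to learn the answer.

An algorithm is \emph{zero-error} if, on every graph, it terminates with the correct answer with probability $1$. It may use private and shared random bits. Deterministic algorithms are a special case. The running time on a given partition is the maximum, over all graphs, of the expected number of rounds.

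\paragraph{The role of the partition}
The default in~\cite{KNPR,PRS} is the random vertex partition, although the upper bounds of~\cite{PRS} only require that vertices and edges be spread evenly. Our lower bound holds for \emph{each} balanced partition, even if the algorithm is designed for that partition, and the hard graphs also have evenly spread edges. For $k\le n/(6\ln n)$, a Chernoff bound shows that this covers all but a $1/n$ fraction of the outcomes of the random vertex partition.

The hard graphs do depend on the partition. Thus we do not rule out an algorithm that is fast only with high probability over a partition drawn after the graph has been fixed. Such an algorithm uses the partition as a source of randomness, and we return to it in Section~\ref{sec:conclusions}.

\subsection{Our Contributions and Techniques}

In Section~\ref{sec:main} we prove that, for every constant $\gamma<1/10$, all sufficiently large $k\le n$, and every balanced partition, zero-error connectivity requires $\Omega(n/(Bk^{2-\gamma}))$ rounds (Theorem~\ref{thm:conn}). The underlying statement is that the entropies of the machines' transcripts add up to $\Omega(nk^{\gamma})$. We have not tried to optimize the constant factors.

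The main difficulty is that every edge is known to two machines, which is exactly the feature exploited by sketches. We deal with it by combining three techniques.

\emph{1.\ Hiding edges among buffers.} Suppose that all edges are revealed except those inside a set of machines and those from this set to a few other machines, which we call buffers. A machine cannot tell its edges of the first kind from those of the second, and we show that the \emph{entire} transcript then reveals little about the edges of the first kind. We pay in full for everything the buffers say, so each buffer has to serve many machines. We arrange this with a product of a Ruzsa--Szemer\'edi graph and a triangle-free system of points and lines.

\emph{2.\ Decoupling by conditioning.} The rest of the network can supply two groups of machines with correlated advice. We remove most of this correlation by revealing the transcripts of a few other groups, in the manner of correlation rounding~\cite{RagTan}. A coupling argument takes care of the edges that the two groups share with the other groups.

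\emph{3.\ A three-party inequality.} The first two steps leave an equality test between two parties, assisted by a third party who knows both strings but does not know which positions are being compared. We prove a linear lower bound for this number-on-forehead problem by a spectral argument.

Section~\ref{sec:apps} extends Theorem~\ref{thm:conn}, under the same assumptions, to MST, approximate min-cut, and seven of the eight verification problems solved in~\cite{PRS}. Section~\ref{sec:cliques} gives the zero-error lower bounds for the node-capacitated clique and the congested clique.

\subsection{Related Work}

The $\tilde\Omega(n/k^2)$ bounds of~\cite{KNPR,PRS} come from two-party communication complexity. Two parties can decide connectivity with $O(n\log n)$ bits, which is optimal for deterministic protocols~\cite{HMT} and for protocols with polynomially small error~\cite{Zhang}. To our knowledge, no lower bound exceeding $n/k^2$ by more than a polylogarithmic factor was known for deterministic connectivity in the $k$-machine model. Woodruff and Zhang~\cite{WZ} prove that $\tilde\Omega(nk)$ bits are needed when the \emph{edges} are partitioned. Their bound holds for Monte Carlo protocols, and so it cannot extend to vertex partitions.

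The closest work is that of Robinson and Tan~\cite{RT}. They show that if every vertex sends a single message to a referee, then deterministic connectivity requires messages of $\Omega(n^{1/3})$ bits. Their exponent is better than ours, but their model has no interaction. Interaction matters here: when the messages are written on a shared blackboard, Bor\r{u}vka's algorithm needs only $O(\log^2 n)$ bits per vertex over $O(\log n)$ rounds. A lower bound in our setting must therefore also charge the machines for what they receive.

In networks whose nodes know the IDs of their neighbors, Awerbuch et al.~\cite{AGPV} showed that comparison-based broadcast needs a number of messages linear in the number of edges. Monte Carlo algorithms for MST get around this bound and use $\tilde O(n)$ messages, both in general networks~\cite{KKT} and in the congested clique~\cite{Hegeman}. Augustine et al.~\cite{NCC} use the same kind of sketches in the node-capacitated clique. When the total communication may be as large as the graph, connectivity has been derandomized, in the congested clique~\cite{Nowicki} as well as in massively parallel computation~\cite{CC}.

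From the technical side, our three-party inequality belongs to the line of work that separates randomized from nondeterministic number-on-forehead communication~\cite{BDPW,KLM,KL}. An optimal explicit separation was recently given by Wang, Wang, and Wu~\cite{WWW}. These results concern other functions, and we give a direct proof for the one that arises from graphs. One step of that proof adapts the split into low and high degrees used for entanglement sampling by Dupuis, Fawzi, and Wehner~\cite{DFW}. Our Ruzsa--Szemer\'edi graph is a variant of the known constructions based on convexity~\cite{RS,AMS}. Such graphs were used for one-round lower bounds with shared edges by Assadi, Kol, and Oshman~\cite{AKO}.

\section{The Connectivity Lower Bound}\label{sec:main}

In this section we prove our main theorem. For comparison, consider first the natural deterministic algorithm. In each phase of Bor\r{u}vka's algorithm, every machine broadcasts, for each of its vertices, one edge that leaves the current component of that vertex. On a balanced partition this takes $\tilde O(n/k)$ rounds in total.

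The same algorithm shows why the standard lower bound method fails. If the machines are merged into a constant number of parties, these parties can finish with $\tilde O(n)$ bits. Hence counting the bits that cross a cut of the network will not work. We do reduce to a three-party problem, but only after conditioning on most of the input and on part of the transcript.

\subsection{Overview of the Proof}

We group the machines into \emph{players}. Every player has a private bit array, its \emph{label}. Certain pairs of players are \emph{tied}. Two tied players share a \emph{pointer}, which selects some positions in their labels, and a claimed value for the XOR of the two labels at these positions. The input graph is disconnected if and only if all claims are true (Section~\ref{sec:instances}). We run the algorithm on a random input with true claims.

For the analysis we choose a random \emph{frame} (Section~\ref{sec:frames}). It specifies sets of players $L_1,\dots,L_g$ and $R_1,\dots,R_g$, such that the ties between each $L_i$ and each $R_j$ form a perfect matching and carry $N$ claimed bits. Each of these sets has its own small set of buffers. For a random pair $(i,j)$, the first party will be $L_i$ with its buffers, the second will be $R_j$ with its buffers, and the third will be everyone else.

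These parties may exchange far more than $N$ bits. Nevertheless, we show that if the algorithm is too fast, then the transcript contains much less than $N$ bits of information about the pointers between $L_i$ and $R_j$ (Section~\ref{sec:hiding}). We also show that, after suitable conditioning, the labels and transcripts of the first two parties are nearly independent (Section~\ref{sec:decoupling}). For this step the labels of the other sets in the frame have to remain mostly hidden, since otherwise a checksum would give away the labels of $R_j$. This is why the buffers of one set must not be tied to any other set.

Finally, three executions that agree pairwise can be glued into a fourth one, on which the algorithm again answers that all claims are true (Section~\ref{sec:gluing}). Since it never errs, the claims must indeed be true. The three-party inequality of Section~\ref{sec:three} shows that this is incompatible with the two information bounds.

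\paragraph{Information-theoretic tools}
All random variables have finite range. We write $H$ for entropy and $I$ for mutual information. Besides the chain rule we use two standard facts. The first is a form of Shearer's inequality~\cite{CGFS}. If $U=(U_1,\dots,U_t)$ has independent coordinates given $C$, and a random set $S\subseteq[t]$ contains each index with probability $\alpha$, then
\begin{equation}\label{eq:shearer}
\E_S\, I(U_S;F\mid C)\le \alpha\, I(U;F\mid C).
\end{equation}
The second follows from the nonnegativity of relative entropy. If $Q(\cdot\mid C)$ is nonnegative and has total mass at most $1$ for every value of $C$, then
\begin{equation}\label{eq:var}
I(U;F\mid C)\le \E\log\frac{\Pr[F\mid U,C]}{Q(F\mid C)}.
\end{equation}
As in~\eqref{eq:shearer}, an expectation in front of an information quantity is over auxiliary choices, which are regarded as fixed inside that quantity.

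\subsection{The Hard Instances}\label{sec:instances}

Fix an integer $\kappa\ge1$, on which all hidden constants may depend. For a sufficiently large integer $r$, let
\[
q=r^{\kappa},\qquad g=q^2,\qquad d=4\kappa+3,\qquad M=4dr^2,\qquad b=2^{64},
\]
and let $p$ be the smallest prime larger than $2g$.

\paragraph{The base graph}
Let $\Gamma_0$ be the bipartite graph whose two sides are copies of $V=[r]^d\times\Z_M$, where a left vertex $(a,t)$ is adjacent to a right vertex $(a',t')$ if $t'-t\equiv\|a'-a\|^2 \pmod M$. The $M$ vertices of one side with first component $a$ form \emph{column} $a$. Every vertex has exactly one neighbor in each column of the other side.

\begin{lemma}\label{lem:rs}
The edges of $\Gamma_0$ can be partitioned into nonempty induced matchings whose average size $\bar K$ is at least $q^4M$.
\end{lemma}

\begin{proof}
For $w\in\{1-r,\dots,r-1\}^d$ and $\theta\in\Z_M$, let $\cM_{w,\theta}$ consist of the edges with $a'-a=w$ and $t\equiv2\langle w,a\rangle+\theta$. These sets are nonempty matchings, and they partition the edges. Every right endpoint of $\cM_{w,\theta}$ satisfies $t'\equiv2\langle w,a'\rangle-\|w\|^2+\theta$. Hence, if a left endpoint $(a,t)$ is adjacent to a right endpoint $(a',t')$, then $\|a'-a-w\|^2\equiv0\pmod M$. This squared norm is smaller than $M$, so $a'-a=w$ and the edge belongs to $\cM_{w,\theta}$. Thus the matchings are induced. Their average size is $r^{2d}/(2r-1)^d\ge(r/2)^d$, which is at least $q^4M=4dr^{d-1}$ for large $r$.
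\end{proof}

\paragraph{Points and lines}
A point of $\F_p^3$ is a \emph{left point} if its first coordinate is in $\{1,\dots,g\}$, and a \emph{right point} if it is in $\{g+1,\dots,2g\}$. A \emph{line of direction} $\rho\in[q]$ is an affine line parallel to $(1,\rho,\rho^2)$. We consider no other lines, and call two points \emph{collinear} if one of these lines contains both. There are $p^2$ lines of each direction, and each has $g$ left points and $g$ right points. Any three of the direction vectors are linearly independent, so three lines never form a triangle. In other words,
\begin{equation}\label{eq:triangle}
\text{a point outside a line $\ell$ is collinear with at most one point of $\ell$.}
\end{equation}

\paragraph{Players and ties}
A \emph{left player} is a pair $(u,z)$, where $u$ is a left vertex of $\Gamma_0$ and $z$ is a left point. Right players are defined in the same way. The number of players is
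\begin{equation}\label{eq:k0}
k_0=2|V|gp^2=\Theta(r^{10\kappa+5}).
\end{equation}
A left player $(u,z)$ and a right player $(u',z')$ are joined by a \emph{tie} if $u,u'$ are adjacent and $z,z'$ are collinear. For a player $v=(u,z)$, a direction $\rho$, and a column $a$, the \emph{bundle} $\cB_v(\rho,a)$ consists of the $g$ ties from $v$ to players $(u',z')$ with $u'$ in column $a$ and $z'$ on the line of direction $\rho$ through $z$. The bundles of $v$ partition the ties at $v$.

\paragraph{The problem}
For a bit array $x$ with columns indexed by $\Z_b$, and a vector $\sigma$ with one entry of $\Z_b$ for each row, let $x[\sigma]=(x_{s,\sigma_s})_s$. Let $m\ge1$ be an integer. In the problem \Ties, every player $v$ has a \emph{label} $x_v\in\{0,1\}^{m\times b}$, and every tie $vv'$ has a \emph{pointer} $\sigma_{vv'}\in\Z_b^m$ and a \emph{claim} $e_{vv'}\in\{0,1\}^m$. The input of a player consists of its label and of the pointers and claims of its ties. The players must decide whether all claims are \emph{true}, that is, whether
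\[
e_{vv'}=x_v[\sigma_{vv'}]\oplus x_{v'}[\sigma_{vv'}]\qquad\text{for every tie } vv'.
\]

\begin{lemma}\label{lem:graph}
Suppose that $[n]$ is divided among the players so that each has at least $2bm+2$ vertices. Every input of \Ties{} can be encoded as a graph $G$ on $[n]$, such that the edges at the vertices of a player depend only on the input of that player, and $G$ is disconnected if and only if all claims are true.
\end{lemma}

\begin{proof}
Player $v$ uses two \emph{hubs} $h_v^0,h_v^1$, and two vertices $(v,\lambda,0),(v,\lambda,1)$ for every position $\lambda$ of its label. Give $h_v^\beta$ the color $\beta$. Give $(v,\lambda,\beta)$ the color $\beta\oplus(x_v)_\lambda$, and join it to the hub of $v$ of that color. For each color, connect the hubs of that color by a fixed path. All unused vertices get color $0$ and form a fixed path hanging from a hub of color $0$. So far the graph consists of two trees, one of each color.

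For every tie $vv'$, every row $s\in[m]$, and both $\beta\in\{0,1\}$, add an edge between $(v,\lambda,\beta)$ and $(v',\lambda,\beta\oplus(e_{vv'})_s)$, where $\lambda$ is the position selected by $\sigma_{vv'}$ in row $s$. Its endpoints have the same color if and only if the $s$-th bit of the claim is correct.
\end{proof}

\paragraph{Transcripts}
Until the end of the proof of Lemma~\ref{lem:entropy}, we fix a deterministic synchronous protocol that solves \Ties{} on all inputs. Any two players may communicate, and each player outputs one bit. The \emph{transcript} $\Pi_v$ of player $v$ records the messages that $v$ sends and receives in each round, together with its output. Let $\Pi=(\Pi_v)_v$. An input of $v$ is \emph{compatible} with a value of $\Pi_v$ if, on this input and the recorded incoming messages, $v$ produces the recorded outgoing messages and output. By induction on the rounds, if the input of every player is compatible with its part of the transcript of some execution, then the protocol produces that transcript.

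We draw all labels and pointers independently and uniformly, and let all claims be true. Our goal is a lower bound on
\[
c=\frac1{k_0}\sum_v H(\Pi_v).
\]

\subsection{Random Frames}\label{sec:frames}

A \emph{frame} consists of a matching $\cM$ from Lemma~\ref{lem:rs}, a line $\ell$, and columns $a_1,\dots,a_q\in[r]^d$. We choose them independently and uniformly. The frame is only used in the analysis, and neither the input nor the protocol depends on it. Let $\rho$ be the direction of $\ell$, and let $z_1,\dots,z_g$ and $z'_1,\dots,z'_g$ be its left and right points. Define
\[
L_i=\{(u,z_i): u\text{ is a left endpoint of }\cM\},\qquad
R_j=\{(u,z'_j): u\text{ is a right endpoint of }\cM\}.
\]
The union $\cC$ of these $2g$ sets is the \emph{core}, and a tie with both ends in $\cC$ is a \emph{core tie}. Since $\cM$ is induced, the core ties consist of exactly one copy of $\cM$ between each $L_i$ and each $R_j$. The core ties at a player $v=(u,z)\in\cC$ form the bundle $\cB_v(\rho,a_v^*)$, where $a_v^*$ is the column of the partner of $u$ in $\cM$.

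The \emph{buffer ties} of $v\in\cC$ are the ties in the bundles $\cB_v(\rho',a_{\rho'})$ with $\rho'<\rho$. Their other endpoints are the \emph{buffers} of $v$. Let $T_i$ and $T'_j$ be the sets of buffers of the players in $L_i$ and in $R_j$, respectively, and let $T$ be the set of all buffers.

\begin{lemma}\label{lem:frame}
Let $\eta=2g\bar K/k_0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item No buffer is in the core. A player of $T_i$ has no ties to $\cC\setminus L_i$, and a player of $T'_j$ has no ties to $\cC\setminus R_j$. In particular, the $2g$ sets of buffers are disjoint.
\item Every player $v$ is in $\cC$ with probability $\eta$. Conditioned on this event, $\rho,a_v^*,a_1,\dots,a_q$ are independent and uniform.
\item Every player is in $T$ with probability at most $\eta/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point of a player in $T_i$ differs from $z_i$ and lies on a line through $z_i$ other than $\ell$. So it is outside $\ell$, and by~\eqref{eq:triangle} it is collinear with no other point of $\ell$. The same holds for $T'_j$, which proves (a).

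A player $(u,z)$ is in $\cC$ if and only if $\cM$ covers $u$ and $z\in\ell$. All edges of the regular graph $\Gamma_0$ are equally likely to be in $\cM$. Hence $u$ is covered with probability $\bar K/|V|$, and in that case the column of its partner is uniform. For every value of $\rho$, we have $z\in\ell$ with probability $p^{-2}$. This proves (b), since $\bar K/(|V|p^2)=\eta$.

If $(u,z)\in T$, then for some $\rho'\in[q]$ the vertex $u$ is in column $a_{\rho'}$, and $\ell$ contains one of the $g$ points of the opposite side on the line of direction $\rho'$ through $z$. This has probability at most $q\cdot(M/|V|)\cdot(g/p^2)=\eta\,q^3M/\bar K\le\eta/q$.
\end{proof}

Parts (b) and (c) give
\begin{equation}\label{eq:budget}
\E\sum_{v\in\cC}H(\Pi_v)=2g\bar Kc,\qquad \E\sum_{v\in T}H(\Pi_v)\le\frac{2g\bar Kc}{q}.
\end{equation}

\subsection{Hiding the Core Pointers}\label{sec:hiding}

Given a frame, let $\pi$ be the pointers of the core ties, let $\zeta$ be the pointers of the buffer ties, and let $\Phi$ consist of all other pointers and all labels. These three variables are independent and determine the input. Put
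\[
\Theta=(\Phi,\Pi).
\]
We show that the information in $\Theta$ about $\pi$ is smaller than the communication of the core by a factor of order $q$.

\begin{lemma}\label{lem:hiding}
For a random frame, $\E\, I(\pi;\Theta)\le 4g\bar Kc/q$.
\end{lemma}

\begin{proof}
Fix the frame and a value of $\Phi$. The inputs of the players outside $\cC\cup T$ are now fixed. The input of $v\in\cC$ is a function of the pointers $\pi_v$ of its core ties and the pointers $\zeta_v$ of its buffer ties. For a value $t=(t_v)_v$ of $\Pi$ that is possible given $\Phi$, let $f_v(t_v\mid\pi_v)$ be the fraction of the values of $\zeta_v$ for which the input of $v$ is compatible with $t_v$. Let $f_v(t_v)$ be its average over $\pi_v$. Every buffer tie has just one endpoint in the core, so the variables $\zeta_v$ are independent, and
\[
\Pr[\Pi=t\mid\pi,\Phi]\le\prod_{v\in\cC}f_v(t_v\mid\pi_v).
\]

Let $\Pi_T=(\Pi_v)_{v\in T}$, and define $Q(t\mid\Phi)=\Pr[\Pi_T=t_T]\prod_{v\in\cC}f_v(t_v)$. We claim that $Q$ has total mass at most $1$. Give every core player an independent uniform pair $(\pi_v,\zeta_v)$, without requiring the two ends of a core tie to agree. Then $\prod_v f_v(t_v)$ is the probability that all core inputs are compatible with $t$. For a fixed $t_T$ these events are disjoint, because the transcripts of the buffers and the inputs of all other players determine the whole transcript, round by round. Summing over $t_T$ proves the claim. Since $\pi$ is independent of $\Phi$, inequality~\eqref{eq:var} yields
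\begin{equation}\label{eq:local}
I(\pi;\Theta)=I(\pi;\Pi\mid\Phi)\le H(\Pi_T)+\sum_{v\in\cC}\E\log\frac{f_v(\Pi_v\mid\pi_v)}{f_v(\Pi_v)},
\end{equation}
where the expectation is over the input.

For fixed $\Phi$ and $t_v$, the function $\pi_v\mapsto\Pr[\pi_v]f_v(t_v\mid\pi_v)/f_v(t_v)$ is a probability distribution. By Gibbs' inequality, the term of $v$ in~\eqref{eq:local} is therefore at most $H(\pi_v)-H(\pi_v\mid\Phi,\Pi_v)$. This is at most $I(\pi_v;\Pi_v\mid\Phi_v)$, where $\Phi_v$ consists of all labels and all pointers other than $\pi_v$ and $\zeta_v$. Indeed, $\Phi_v$ contains $\Phi$ and is independent of $\pi_v$.

It remains to average over the frame. For any player $v$ and any columns $a_1,\dots,a_q$, let $J_v(a_1,\dots,a_\rho)$ be the mutual information between $\Pi_v$ and the pointers of $\cB_v(\rho,a_\rho)$, conditioned on all labels and on all pointers outside $\cB_v(1,a_1),\dots,\cB_v(\rho,a_\rho)$. The chain rule gives
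\[
\sum_{\rho=1}^q J_v(a_1,\dots,a_\rho)\le H(\Pi_v).
\]
If $v\in\cC$, then $I(\pi_v;\Pi_v\mid\Phi_v)=J_v(a_1,\dots,a_{\rho-1},a_v^*)$. By Lemma~\ref{lem:frame}(b), the expectation of this quantity given $v\in\cC$ is at most $H(\Pi_v)/q$. The lemma now follows from~\eqref{eq:budget} and~\eqref{eq:local}.
\end{proof}

\subsection{Decoupling the Two Sides}\label{sec:decoupling}

Fix a frame and let $N=m|\cM|$. Order the players of each core set according to the edges of $\cM$. Stacking their labels gives arrays $x_i,y_j\in\{0,1\}^{N\times b}$ for $L_i$ and $R_j$. Similarly, the pointers between $L_i$ and $R_j$ form a vector $\pi_{ij}\in\Z_b^N$, and the corresponding claims are $x_i[\pi_{ij}]\oplus y_j[\pi_{ij}]$. Let $Z_0$ be $\Phi$ without the labels of the core. Define
\[
X_i=\bigl(x_i,(\Pi_v)_{v\in L_i\cup T_i}\bigr),\qquad
Y_j=\bigl(y_j,(\Pi_v)_{v\in R_j\cup T'_j}\bigr),\qquad
\Lambda=\frac1g\sum_{i=1}^g\bigl(H(X_i)+H(Y_i)\bigr).
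\]
The variables $Z_0,X_i,Y_j$ are functions of $\Theta$. By~\eqref{eq:budget}, a random frame satisfies
\begin{equation}\label{eq:Lambda}
\E N=\bar Km,\qquad \E\Lambda\le\bar K(2bm+4c).
\end{equation}
For a random variable $Z$, let
\[
\delta_{ij}(Z)=I(X_i;Y_j\mid Z)+I(x_i;Z)+I(y_j;Z).
\]
We look for a $Z$ that makes $\delta_{ij}(Z)$ small and yet contains everything that $L_i$ and $R_j$ see of the other core sets. As a first step, we reveal bits of those sets at positions that are independent of the transcript.

For an array $x$ and a pointer vector $\tau$, the \emph{window} $\win(x,\tau)$ is the triple $(\tau,x[\tau],x[\tau+1])$, where $1$ is added to every entry of $\tau$. Let $\Xi_i=\win(x_i,\tau_i)$ and $\Xi'_j=\win(y_j,\tau'_j)$, where the $2g$ vectors $\tau_i,\tau'_j$ are uniform and independent of each other and of $\Theta$. Let $\Xi$ be the list of all these windows, and let $\Xi^{ij}$ be that list without $\Xi_i$ and $\Xi'_j$.

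Choose $i,j_1,\dots,j_q\in[g]$ and $s\in[q]$ independently and uniformly. We refer to them as the \emph{indices}. Put
\[
j=j_s,\qquad W=(Y_{j_1},\dots,Y_{j_{s-1}}),\qquad Z_1=(Z_0,W,\Xi^{ij}).
\]

\begin{lemma}\label{lem:decouple}
For every frame and random indices, $\E\,\delta_{ij}(Z_1)\le9\Lambda/q$.
\end{lemma}

\begin{proof}
Let $C_i$ consist of $Z_0$ and all windows other than $\Xi_i$. We first show that every function $F$ of $\Theta$ satisfies
\begin{equation}\label{eq:spread}
\sum_{i=1}^g I(x_i;F,C_i)\le 2H(F).
\end{equation}
The array $x_i$ is independent of $C_i$, and $\tau_i$ is independent of $(x_i,F,C_i)$. Hence
\[
I(x_i;F,C_i)=I(x_i,\tau_i;F\mid C_i)=I(\Xi_i;F\mid C_i)+I(x_i;F\mid Z_0,\Xi).
\]
The window contains each bit of $x_i$ with probability $2/b$, so by~\eqref{eq:shearer} the first term on the right is at most $2/b\le1/2$ times the left side. The arrays $x_1,\dots,x_g$ are independent given $(Z_0,\Xi)$, so by~\eqref{eq:shearer} the second terms add up to at most $H(F)$. This proves~\eqref{eq:spread}. The symmetric statement holds for the arrays $y_j$.

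Let $\delta_L=I(x_i;Y_j,\Xi'_j,Z_1)$ and $\delta_R=I(y_j;X_i,\Xi_i,Z_1)$. The choice of $F=(W,Y_j)$ does not depend on $i$, and $\E H(F)\le q\Lambda$. Thus~\eqref{eq:spread} gives $\E\delta_L\le2q\Lambda/g=2\Lambda/q$. Likewise, $j$ is uniform given $i,s,j_1,\dots,j_{s-1}$, and taking $F=(W,X_i)$ gives $\E\delta_R\le2\Lambda/q$.

Clearly $I(x_i;Z_1)\le\delta_L$ and $I(y_j;Z_1)\le\delta_R$. Moreover,
\begin{align*}
I(X_i;Y_j\mid Z_1)&\le I(X_i,\Xi_i;Y_j,\Xi'_j\mid Z_1)\\
&=I(\Xi_i;Y_j,\Xi'_j\mid Z_1)+I(X_i;\Xi'_j\mid Z_1,\Xi_i)+I(X_i;Y_j\mid Z_0,\Xi,W)\\
&\le\delta_L+\delta_R+I(X_i;Y_{j_s}\mid Z_0,\Xi,Y_{j_1},\dots,Y_{j_{s-1}}),
\end{align*}
because each window is computed from its array and independent randomness. By the chain rule, the last term summed over $s\in[q]$ is at most $H(X_i)$, so its expectation is at most $\Lambda/q$. In total, $\E\,\delta_{ij}(Z_1)\le2\E\delta_L+2\E\delta_R+\Lambda/q\le9\Lambda/q$.
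\end{proof}

The bits that $L_i$ and $R_j$ actually see are selected by core pointers, and these are not independent of the transcript. The next lemma, proved in the Appendix, shows that independent windows can be arranged to contain almost all of these bits.

\begin{lemma}\label{lem:coupling}
Let $\Sigma$ be uniform on $\Z_b^{N'}$ and jointly distributed with $\Theta$, let $\xi\in\{0,1\}^{N'\times b}$ be a function of $\Theta$, and let $0<\varepsilon\le1/2$. The joint distribution of $(\Theta,\Sigma)$ can be extended by a vector $\tau$, uniform on $\Z_b^{N'}$ and independent of $\Theta$, such that
\[
I\bigl(\Theta;\Sigma,\xi[\Sigma]\bigm|\win(\xi,\tau)\bigr)\le2\varepsilon N'+8b^2\log(2b/\varepsilon)\,I(\Sigma;\Theta).
\]
\end{lemma}

Given the frame and the indices, we apply this lemma with $\varepsilon=g^{-2}$, $N'=2(g-1)N$, and
\[
\xi=\bigl((x_{i'})_{i'\ne i},(y_{j'})_{j'\ne j}\bigr),\qquad
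\Sigma=\bigl((\pi_{i'j})_{i'\ne i},(\pi_{ij'})_{j'\ne j}\bigr).
\]
We draw $\tau$ from its conditional distribution given $(\Theta,\Sigma)$, using fresh randomness, and from now on we take $\Xi^{ij}=\win(\xi,\tau)$. The joint distribution of $(\Theta,\Xi^{ij})$ is the same as before, so the conclusion of Lemma~\ref{lem:decouple} still holds. The variable on which we finally condition is
\[
Z=(Z_1,\Sigma,\xi[\Sigma]).
\]

\begin{lemma}\label{lem:upper}
For a random frame and random indices,
\[
\E\bigl[\delta_{ij}(Z)+I(\pi_{ij};X_i,Y_j,Z)\bigr]=O\!\left(\bar K\cdot\frac{m+c\log q}{q}\right).
\]
\end{lemma}

\begin{proof}
Let $S=(\Sigma,\xi[\Sigma])$ and $J=I(\pi_{ij},\Sigma;\Theta)$. By the chain rule, adding $S$ to $Z_1$ increases each of the three terms of $\delta_{ij}$ by at most $I(X_i,Y_j;S\mid Z_1)$. This is at most $I(\Theta;S\mid\Xi^{ij})$, since $X_i,Y_j,Z_0,W$ are functions of $\Theta$. Hence Lemma~\ref{lem:coupling} gives
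\[
\delta_{ij}(Z)\le\delta_{ij}(Z_1)+12N/g+O(\log q)\,J.
\]
Next, $(X_i,Y_j,Z)$ is a function of $(\Theta,\Sigma,\tau)$, and $\tau$ is independent of $\pi_{ij}$ given $(\Theta,\Sigma)$. As $\pi_{ij}$ and $\Sigma$ are independent,
\[
I(\pi_{ij};X_i,Y_j,Z)\le I(\pi_{ij};\Theta,\Sigma)=I(\pi_{ij};\Theta\mid\Sigma)\le J.
\]
The pair $(i,j)$ is uniform, so $(\pi_{ij},\Sigma)$ contains each of the $g^2$ independent blocks of $\pi$ with probability $(2g-1)/g^2$. By~\eqref{eq:shearer} and Lemma~\ref{lem:hiding}, $\E J\le(2/g)\,\E I(\pi;\Theta)\le8\bar Kc/q$. Together with Lemma~\ref{lem:decouple} and~\eqref{eq:Lambda}, this proves the lemma.
\end{proof}

\subsection{Gluing Three Executions}\label{sec:gluing}

Consider random variables $X,Y,\sigma$, where $X$ determines an array $x\in\{0,1\}^{N\times b}$, $Y$ determines an array $y\in\{0,1\}^{N\times b}$, and $\sigma\in\Z_b^N$. Put $e=x[\sigma]\oplus y[\sigma]$. We call the triple $(X,Y,\sigma)$ \emph{closed} if, whenever each of the three events
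\[
(X,Y)=(X^*,Y^*),\qquad (X,\sigma,e)=(X^*,\sigma^*,e^*),\qquad (Y,\sigma,e)=(Y^*,\sigma^*,e^*)
\]
has positive probability, the arrays $x^*,y^*$ determined by $X^*,Y^*$ satisfy $e^*=x^*[\sigma^*]\oplus y^*[\sigma^*]$. The next lemma is the only place where we use that the protocol is correct on all inputs.

\begin{lemma}\label{lem:glue}
For every frame and all indices, the triple $(X_i,Y_j,\pi_{ij})$ is closed conditioned on any value of $Z$.
\end{lemma}

\begin{proof}
Let $\omega_1,\omega_2,\omega_3$ be inputs with true claims that witness the three events, in this order, for the same value of $Z$. Build an input $\omega$ from $\omega_1$ by changing pointers and claims as follows. On the buffer ties of $L_i$, use those of $\omega_2$. On the buffer ties of $R_j$, use those of $\omega_3$. On the ties between $L_i$ and $R_j$, use $\sigma^*$ and $e^*$.

We claim that every player $v\in L_i\cup T_i$ has the same input in $\omega$ as in $\omega_2$. This holds by construction on the ties that we changed. The rest of the input of $v$ is taken from $\omega_1$, and it suffices to show that it is determined by $(X_i,Z)$, on which $\omega_1$ and $\omega_2$ agree. The label of $v$ is part of $x_i$ or of $Z_0$. The ties between $L_i$ and $R_{j'}$, for $j'\ne j$, have their pointers in $\Sigma$, and their claims are determined by $x_i$, $\Sigma$, and $\xi[\Sigma]$. Every other unchanged tie at $v$ has its pointer in $Z_0$. By Lemma~\ref{lem:frame}(a), each endpoint of such a tie is in $L_i$ or outside the core, so its claim is determined by $x_i$ and $Z_0$.

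In the same way, the players of $R_j\cup T'_j$ have the same inputs as in $\omega_3$. All remaining players have the same inputs as in $\omega_1$. The transcripts of $L_i\cup T_i$ are part of $X^*$, so they are equal on $\omega_1$ and $\omega_2$. Likewise, those of $R_j\cup T'_j$ are equal on $\omega_1$ and $\omega_3$. Therefore the input of every player in $\omega$ is compatible with the transcript of $\omega_1$, and the protocol produces this transcript on $\omega$. It thus reports that all claims of $\omega$ are true. Since it is correct, $e^*=x^*[\sigma^*]\oplus y^*[\sigma^*]$.
\end{proof}

\subsection{The Three-Party Inequality}\label{sec:three}

We now show that a closed triple is far from being independent with uniform $x$, $y$, and $\sigma$. This subsection does not depend on the preceding ones, apart from the definition of a closed triple and the value $b=2^{64}$.

\begin{lemma}\label{lem:three}
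Every closed triple $(X,Y,\sigma)$ satisfies
\[
I(X;Y)+\bigl(Nb-H(x)\bigr)+\bigl(Nb-H(y)\bigr)+\bigl(N\log b-H(\sigma\mid X,Y)\bigr)\ \ge\ N/8-5.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution obtained by drawing $x$ uniformly and then drawing $X$ from its conditional distribution given $x$. If an array has probability zero, we add a dummy value of $X$ for it. Define $\nu$ for $Y$ in the same way. The left side of the inequality is the relative entropy of $(X,Y,\sigma)$ with respect to the product of $\mu$, $\nu$, and the uniform distribution on $\Z_b^N$. It therefore suffices to show that the support of $(X,Y,\sigma)$ has measure at most $2^{5-N/8}$ under this product.

Let $h(X,Y)$ be the indicator of the support of $(X,Y)$. Let $A_{\sigma,e}$ be the set of values of $X$ that occur together with $(\sigma,e)$, and define $A'_{\sigma,e}$ for $Y$ likewise. From now on $X\sim\mu$, $Y\sim\nu$, and uniform $\sigma$ and $e$ are all independent. For fixed $\sigma,e$ and for $u,u'\in\{0,1\}^N$, put
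\[
\alpha_u(X)=2^{N/2}\,\mathbf 1\bigl[X\in A_{\sigma,e},\ x[\sigma]=u\bigr],\qquad
\alpha'_{u'}(Y)=2^{N/2}\,\mathbf 1\bigl[Y\in A'_{\sigma,e},\ y[\sigma]=u'\oplus e\bigr],
\]
and let $D$ be the matrix with entries $D_{uu'}=\E_{X,Y}[\alpha_u(X)h(X,Y)\alpha'_{u'}(Y)]$. Since the triple is closed, $D$ is diagonal. Since $x$ and $y$ are uniform, $\E\alpha_u^2\le1$ and $0\le D_{uu}\le2^{-N}$. The measure of the support is at most
\[
\E_\sigma\sum_{e}\Pr_{X,Y}\bigl[h(X,Y)=1,\ X\in A_{\sigma,e},\ Y\in A'_{\sigma,e},\ x[\sigma]\oplus y[\sigma]=e\bigr]=\E_{\sigma,e}\tr D.
\]

\emph{Large singular values.} Take a singular value decomposition $h(X,Y)=\sum_t\lambda_t\phi_t(X)\phi'_t(Y)$, where $\lambda_t>0$ and the two families are orthonormal in $L^2(\mu)$ and $L^2(\nu)$. It does not depend on $\sigma$ or $e$. For every $X$,
\begin{equation}\label{eq:rows}
\sum_t\lambda_t^2\phi_t(X)^2=\E_Y\,h(X,Y)^2\le1,
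\end{equation}
and hence $\sum_t\lambda_t^2\le1$. We have $D=\sum_t\lambda_t\,a_t{a'_t}^{\top}$, where $a_t(u)=\E[\alpha_u\phi_t]$ and $a'_t(u)=\E[\alpha'_u\phi'_t]$. For an integer $l\ge1$, let $\mathcal J_l=\{t:2^{-l}<\lambda_t^2\le2^{1-l}\}$. The sets $\mathcal J_l$ with $l\le N/2$ contain at most $2^{N/2}$ indices in total. Let $P$ be the orthogonal projection onto the span of the corresponding vectors $a_t$. Then $\tr(PD)\le2^{N/2}2^{-N}$, and $\mathrm{Id}-P$ annihilates these vectors. Consequently,
\begin{equation}\label{eq:trace}
\tr D\le2^{-N/2}+\sum_{l>N/2}2^{(1-l)/2}\sum_{t\in\mathcal J_l}\frac{\|a_t\|^2+\|a'_t\|^2}{2}.
\end{equation}

\emph{Small singular values.} Fix $l>N/2$ with $\mathcal J_l\neq\emptyset$. Let $\varphi(X)$ be the vector $(\phi_t(X))_{t\in\mathcal J_l}$, and define the positive semidefinite matrices
\[
F(x)=\E[\varphi\varphi^{\top}\mid x],\qquad F_\sigma(u)=\E\bigl[F(x)\bigm|x[\sigma]=u\bigr].
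\]
For a unit vector $w$, the Cauchy--Schwarz inequality gives $(\E[\alpha_u\langle w,\varphi\rangle])^2\le2^{-N}w^{\top}F_\sigma(u)w$. Maximizing over $w$ and summing over $u$, we obtain
\begin{equation}\label{eq:op}
\sum_{t\in\mathcal J_l}\|a_t\|^2=\sum_u\bigl\|\E[\alpha_u\varphi]\bigr\|^2\le\E_u\|F_\sigma(u)\|_{\rm op},
\end{equation}
where $u$ is uniform.

Expand $F(x)=\sum_U\hat F(U)\chi_U(x)$ in the Fourier basis, where $U$ ranges over the sets of positions and $\chi_U$ is the $\pm1$-valued parity of the bits in $U$. Since $F\succeq0$ and $\E F=\mathrm{Id}$, every $\hat F(U)$ has operator norm at most $1$. By~\eqref{eq:rows}, the Frobenius norm of $F(x)$ satisfies $\|F(x)\|_{\rm F}\le\tr F(x)\le2^l$, so Parseval's identity gives $\sum_U\|\hat F(U)\|_{\rm F}^2\le4^l$. Viewing $\sigma$ as a set of $N$ positions, we have
\[
F_\sigma(u)=\sum_{U\subseteq\sigma}\hat F(U)\chi_U(u).
\]
As $N<2l$, the number of terms with $|U|\le l/32$ is at most
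\[
32^{l/32}\,(33/32)^N\le2^{5l/32+3N/64}\le2^{l/4}.
\]
A set $U$ with $|U|>l/32$ is contained in $\sigma$ with probability at most $b^{-|U|}\le4^{-l}$. By Parseval's identity in $u$, the sum of the remaining terms therefore has expected squared Frobenius norm at most $1$. It follows that $\E_{\sigma,u}\|F_\sigma(u)\|_{\rm op}\le2^{l/4}+1\le2^{1+l/4}$.

The same argument applies to the vectors $a'_t$. By~\eqref{eq:trace} and~\eqref{eq:op},
\[
\E_{\sigma,e}\tr D\le2^{-N/2}+\sum_{l>N/2}2^{3/2-l/4}\le2^{-N/2}+18\cdot2^{-N/8}\le2^{5-N/8}.\qedhere
\]
\end{proof}

\subsection{Analysis of the Round Complexity}\label{sec:rounds}

We first combine the two bounds, and then return from players to machines.

\begin{lemma}\label{lem:entropy}
For all sufficiently large $r$ and all $m\ge1$, every deterministic protocol for \Ties{} satisfies $\sum_vH(\Pi_v)=\Omega(k_0mq/\log q)$ on a random input with true claims.
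\end{lemma}

\begin{proof}
Fix the frame and the indices. By Lemma~\ref{lem:glue}, we can apply Lemma~\ref{lem:three} conditioned on each value of $Z$. Without the conditioning, $x_i$, $y_j$, and $\pi_{ij}$ are uniform. Averaging over $Z$ thus gives
\[
\delta_{ij}(Z)+I(\pi_{ij};X_i,Y_j,Z)\ge N/8-5.
\]
Now average over the frame and the indices, apply Lemma~\ref{lem:upper}, and divide by $\bar K$. We get
\[
\frac m8-\frac5{\bar K}\le O\!\left(\frac{m+c\log q}{q}\right).
\]
Both $q$ and $\bar K$ tend to infinity with $r$, so $c=\Omega(mq/\log q)$.
\end{proof}

\begin{theorem}\label{thm:conn}
Fix $\gamma<1/10$. For all sufficiently large $k$, all $n\ge k$, and every balanced partition of $[n]$ among $k$ machines, every zero-error algorithm that decides connectivity under this partition takes
\[
\Omega\!\left(\frac{n}{B\,k^{2-\gamma}}\right)
\]
expected rounds on some graph.
\end{theorem}

\begin{proof}
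Choose $\kappa$ with $\kappa/(10\kappa+5)>\gamma$, and let $m=\lceil n/k\rceil$. Form groups of machines greedily, closing a group as soon as it hosts at least $2bm+2$ vertices. Since the partition is balanced, a group hosts at most $(4b+8)n/k$ vertices, so we obtain at least $\lfloor k/(4b+8)\rfloor$ groups. Take the largest $r$ for which $k_0$ does not exceed this number. Let $k_0$ of the groups be the players, and add all other machines to one of them as hosts of unused vertices. By~\eqref{eq:k0}, $k_0=\Theta(k)$ and $q=\Theta(k^{\kappa/(10\kappa+5)})$.

There are finitely many graphs on $[n]$, so almost every fixing of the random bits turns the algorithm into a deterministic one that is correct on all of them. By Lemma~\ref{lem:graph}, the players can solve \Ties{} by simulating their machines on $G$. (The player that must report the answer can collect the output bits in one extra round.) By Lemma~\ref{lem:entropy},
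\begin{equation}\label{eq:total}
\sum_vH(\Pi_v)=\Omega(nk^{\gamma}).
\end{equation}
On the other hand, each $\Pi_v$ can be encoded round by round with a prefix-free code, using $O(k^2B)$ bits per round for all players together. Entropy is at most the expected code length, so the expected number of rounds on the random graph $G$ is $\Omega(nk^\gamma/(k^2B))$. Averaging over the random bits, and then fixing the graph, completes the proof.
\end{proof}

All players have the same number of ties, so in the hard graphs every machine holds an $O(1/k)$ fraction of the edges. These inputs therefore satisfy the balance assumptions of the Monte Carlo algorithm of~\cite{PRS}.

\section{Applications}\label{sec:apps}

The proof of Theorem~\ref{thm:conn} applies to any problem that lets the players solve \Ties{} on a locally constructed instance. In this section $G$ is the graph of Lemma~\ref{lem:graph}, the vertices $s$ and $t$ are the two hubs of one player, and $f$ is a new edge between them. The graph $G+f$ is always connected, and $f$ is a bridge of it if and only if all claims are true.

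\subsection{Minimum Spanning Tree and Min-Cut}

For MST we use the output requirement under which~\cite{PRS} obtain $\tilde O(n/k^2)$ rounds: every edge of the tree has to be output by some machine.

\begin{theorem}\label{thm:mst}
Under the assumptions of Theorem~\ref{thm:conn}, its bound also holds for zero-error algorithms that compute an MST of a connected graph with weights in $\{1,2\}$, and for those that approximate the min-cut value of an arbitrary graph within any multiplicative factor.
\end{theorem}

\begin{proof}
Give $f$ weight $2$ and the edges of $G$ weight $1$. An MST of $G+f$ contains $f$ if and only if $G$ is disconnected, and each machine can report whether it outputs $f$. A multiplicative approximation of the min-cut value of $G$ is zero if and only if $G$ is disconnected.
\end{proof}

\subsection{Graph Verification Problems}

\begin{theorem}\label{thm:verification}
Under the assumptions of Theorem~\ref{thm:conn}, its bound also holds for zero-error algorithms for the following verification problems from~\cite{PRS}: spanning connected subgraph, $s$-$t$ connectivity, cut, $s$-$t$ cut, edge on all paths, $e$-cycle containment, and bipartiteness.
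\end{theorem}

\begin{proof}
We give an instance for each problem.
\begin{description}[itemsep=0.2ex,leftmargin=0cm]
\item[Spanning connected subgraph and $s$-$t$ connectivity:] use the subgraph $G$ of $G+f$. Both answers are positive if and only if some claim is false.
\item[Cut and $s$-$t$ cut:] use the edge set $\{f\}$ in $G+f$. Both answers are positive if and only if all claims are true.
\item[Edge on all paths and $e$-cycle containment:] in $G+f$, the edge $f$ lies on all $s$-$t$ paths if and only if all claims are true. It lies on a cycle if and only if some claim is false.
\item[Bipartiteness:] define the \emph{class} of a vertex $(v,\lambda,\beta)$ to be its color if $v$ is a left player, and the opposite of its color otherwise. Give each hub the class opposite to that of the vertices attached to it. Every player has one hub of each class, so we can replace the two paths of hubs by a single path that alternates between the classes. Without the edges that come from ties, the graph is now a tree whose bipartition agrees with the classes. An edge that comes from a tie joins different classes exactly when it joins equal colors. Hence the graph is bipartite if and only if all claims are true.\qedhere
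\end{description}
\end{proof}

\section{Lower Bounds for Clique Models}\label{sec:cliques}

Inequality~\eqref{eq:total} does not depend on how the communication is divided among links and rounds. We now apply it with $k=n$ and one vertex per machine. Thus there are $n$ nodes with IDs $1,\dots,n$, every node knows the IDs of its neighbors in the input graph, and any two nodes can exchange messages of $O(\log n)$ bits.

In the \emph{congested clique}, a node may send one message to every other node in each round. Hegeman et al.~\cite{Hegeman} compute an MST in this model, with high probability, using $\polylog n$ rounds and $\tilde O(n)$ messages. In the \emph{node-capacitated clique}, a node may send and receive only $O(\log n)$ messages per round, and excess incoming messages are dropped arbitrarily. Augustine et al.~\cite{NCC} compute an MST in this model in $O(\log^4 n)$ rounds with high probability.

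\begin{theorem}\label{thm:cliques}
Fix $\gamma<1/10$, and consider connectivity or any problem of Theorems~\ref{thm:mst} and~\ref{thm:verification}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every zero-error algorithm in the node-capacitated clique takes $\Omega(n^{\gamma})$ expected rounds on some $n$-vertex input.
\item Every zero-error algorithm in the congested clique that always stops within $n^{O(1)}$ rounds sends $\Omega(n^{1+\gamma})$ messages in expectation on some $n$-vertex input.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the random bits as before, and apply~\eqref{eq:total} with a constant $\gamma'$ such that $\max(\gamma,0)<\gamma'<1/10$. For (a), let all messages be delivered and let each node discard the excess ones by a fixed rule. One round adds $O(n\log^2n)$ bits to the encodings of all transcripts, so the expected number of rounds is $\Omega(n^{\gamma'}/\log^2n)$. For (b), encode a transcript as a list of messages, each with its sender, its receiver, and its round. This takes $O(\log n)$ bits per message, plus $O(n\log n)$ bits in total for the outputs and the ends of the lists. So the expected number of messages is $\Omega(n^{1+\gamma'}/\log n)$.
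\end{proof}

Some bound on the number of rounds is needed in (b), since a node with unlimited time can encode its whole input in the round in which it sends a single message.

\section{Conclusions}\label{sec:conclusions}

We have shown that, on any fixed balanced partition, algorithms that never err cannot achieve a quadratic speedup for connectivity and MST. Two questions remain open. The first is the exact exponent: the deterministic complexity lies between $\tilde\Omega(n/k^{1.9+\epsilon})$, for every constant $\epsilon>0$, and $\tilde O(n/k)$. We do not know whether any polynomially superlinear speedup is possible without error.

The second question is whether a zero-error algorithm can take $\tilde O(n/k^2)$ rounds with high probability over a random partition that is drawn after the graph is fixed. Our proof needs to control which machines share edges, and a random partition does not allow this. The issue does not arise in Theorem~\ref{thm:cliques}, where every machine holds a single vertex.

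\begin{thebibliography}{99}
\small

\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.

\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012.

\bibitem{AKO} S.~Assadi, G.~Kol, and R.~Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. In \emph{PODC}, 2020.

\bibitem{NCC} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019. arXiv:1805.07294.

\bibitem{AGPV} B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish. A trade-off between information and communication in broadcast protocols. \emph{J. ACM}, 37(2):238--256, 1990.

\bibitem{BDPW} P.~Beame, M.~David, T.~Pitassi, and P.~Woelfel. Separating deterministic from randomized multiparty communication complexity. \emph{Theory of Computing}, 6:201--225, 2010.

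\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43(1):23--37, 1986.

\bibitem{CC} S.~Coy and A.~Czumaj. Deterministic massively parallel connectivity. In \emph{STOC}, 2022.

\bibitem{DFW} F.~Dupuis, O.~Fawzi, and S.~Wehner. Entanglement sampling and applications. \emph{IEEE Trans. Inform. Theory}, 61(2):1093--1112, 2015.

\bibitem{HMT} A.~Hajnal, W.~Maass, and G.~Tur\'an. On the communication complexity of graph properties. In \emph{STOC}, 1988.

\bibitem{Hegeman} J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and M.~Scquizzato. Toward optimal bounds in the congested clique: Graph connectivity and MST. In \emph{PODC}, 2015.

\bibitem{KLM} Z.~Kelley, S.~Lovett, and R.~Meka. Explicit separations between randomized and deterministic number-on-forehead communication. In \emph{STOC}, 2024.

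\bibitem{KL} Z.~Kelley and X.~Lyu. More efficient sifting for grid norms, and applications to multiparty communication complexity. In \emph{FOCS}, 2025. arXiv:2505.01587.

\bibitem{KKT} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication. In \emph{PODC}, 2015.

\bibitem{KNPR} H.~Klauck, D.~Nanongkai, G.~Pandurangan, and P.~Robinson. Distributed computation of large-scale graph problems. In \emph{SODA}, 2015.

\bibitem{Nowicki} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. In \emph{STOC}, 2021.

\bibitem{PRS} G.~Pandurangan, P.~Robinson, and M.~Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. In \emph{SPAA}, 2016. arXiv:1503.02353.

\bibitem{RagTan} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

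\bibitem{RT} P.~Robinson and M.~M. Tan. Polynomial lower bounds for distributed graph sketching with tiny error: Connectivity and spanning tree construction. arXiv:2609.05795, 2026.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18:939--945, 1978.

\bibitem{WWW} H.~Wang, Y.~Wang, and P.~Wu. An explicit and optimal separation of BPP from NP in number-on-forehead communication complexity. arXiv:2612.17397, 2026.

\bibitem{WZ} D.~P. Woodruff and Q.~Zhang. When distributed computation is communication expensive. In \emph{DISC}, 2013. arXiv:1304.4636.

\bibitem{Zhang} Z.~Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:coupling}}

\begin{proof}
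Draw $\Theta$ and an independent uniform $\tau$. We generate $\Sigma_1,\dots,\Sigma_{N'}$ in order. Let $P_s$ be the conditional distribution of $\Sigma_s$ given $(\Theta,\Sigma_1,\dots,\Sigma_{s-1})$ under the prescribed joint distribution, and put
\[
\Delta_s=2b\sum_{t\in\Z_b}\bigl|P_s(t)-1/b\bigr|.
\]
If $\Delta_s>1$, draw $\Sigma_s$ from $P_s$, ignoring $\tau$. Otherwise define
\[
\theta_t=\frac12-\sum_{t'=1}^{t}\bigl(bP_s(t')-1\bigr)\qquad(0\le t\le b).
\]
Then $\theta_0=\theta_b$, so $\theta_t$ is well defined for $t\in\Z_b$, and $|2\theta_t-1|\le\Delta_s\le1$. Set $\Sigma_s=\tau_s+1$ with probability $\theta_{\tau_s}$, and $\Sigma_s=\tau_s$ otherwise. The entry $\tau_s$ is independent of $(\Theta,\Sigma_1,\dots,\Sigma_{s-1})$. Given these variables, $\Sigma_s$ therefore equals $t$ with probability $(1-\theta_t+\theta_{t-1})/b=P_s(t)$. Thus $(\Theta,\Sigma)$ has the prescribed distribution.

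We bound the information using~\eqref{eq:var}. Given $\win(\xi,\tau)$, let $Q$ generate a pair in $\Z_b\times\{0,1\}$ independently for each row $s$. With probability $1-\varepsilon$ it chooses uniformly between $(\tau_s,\xi_{s,\tau_s})$ and $(\tau_s+1,\xi_{s,\tau_s+1})$, and with probability $\varepsilon$ it chooses uniformly among all $2b$ pairs. The right side of~\eqref{eq:var} then splits into one term for each row. Condition on $\Theta$, $\tau$, and the earlier rows. If $\Delta_s\le1$, the term of row $s$ is at most
\[
1-H_2(\theta_{\tau_s})+\log\frac1{1-\varepsilon}\le\Delta_s^2+2\varepsilon,
\]
where we used that the binary entropy function satisfies $H_2(\theta)\ge4\theta(1-\theta)$. If $\Delta_s>1$, the term is at most $\log(2b/\varepsilon)$. In both cases it is at most $2\varepsilon+\Delta_s^2\log(2b/\varepsilon)$. Finally, Pinsker's inequality and the chain rule give
\[
\E\sum_s\Delta_s^2\le8b^2\sum_s\bigl(\log b-H(\Sigma_s\mid\Theta,\Sigma_1,\dots,\Sigma_{s-1})\bigr)=8b^2\,I(\Sigma;\Theta).\qedhere
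\]
\end{proof}

\end{document}
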